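\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\So}{\mathcal S_o^d}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\nmix}{n_{\rm mix}}
\newcommand{\Cdec}{C_{\rm dec}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Rapid Mixing of Stereographic MCMC\\ for Multimodal Heavy-Tailed Targets}
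\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sub-Cauchy Projection Sampler was recently shown to mix in polynomial time, from a warm start, on $\kappa$-concave targets [Milinanni et al., 2026]. These targets are unimodal, and the class is closed under neither products nor mixtures. We prove rapid mixing for a class of heavy-tailed targets that need not have convex, or even connected, level sets. Take any number of Student kernels with arbitrary centers and shapes, multiply them, and convolve the product with an arbitrary compactly supported distribution. If the tail index $\nu\ge1$ of the result is fixed, the sampler mixes from every starting point in time polynomial in the dimension $d$ and a condition number $K$, whatever the number of factors or modes. For bounded $K$, the Cheeger constant on the sphere has the optimal order $\sqrt d$ and the relaxation time is $\mathcal O(d)$. For products, the dependence on $K$ is $K^{\nu/2+\mathcal O(1)}$, and the coefficient $1/2$ is sharp. No algorithm is also polynomial in $\nu$ unless $\mathsf{NP}=\mathsf{RP}$. The logarithmic Brunn--Minkowski inequality extends polynomial mixing to kernels built from arbitrary norms. Applied to the data, the same projection shows that the Gibbs sampler for the multivariate Student location--scatter model mixes in polynomial time on all data sets in general position if and only if $\nu\ge1$.
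\end{abstract}

\section*{AI use disclosure}
The results, proofs and text of this manuscript were produced by an AI system.

\tableofcontents

\section{Introduction}

Stereographic Markov chain Monte Carlo (MCMC) methods sample a heavy-tailed distribution on $\R^d$ by moving it to a sphere and running a Metropolis chain there \citep{YLR}. The Sub-Cauchy Projection Sampler (SCPS) of Grazzi, Liu, Roberts and Yang \citep{GLRY} is uniformly ergodic for every positive continuous density whose tails are at most as heavy as those of a Cauchy distribution. This theorem requires no shape constraint, but it gives no useful rate in high dimension.

Rates were obtained by Milinanni, Farghly and Yang \citep{MFY}. They proved polynomial mixing from warm starts for smooth $\kappa$-concave targets, that is, densities $V^{-(d+\nu)}$ with $V$ convex and $\kappa=-1/\nu$. Under radial symmetry and a curvature condition, they improved the Cheeger constant on the sphere from order one to order $\sqrt d$. Convexity also underlies the earlier theory of heavy-tailed isoperimetry and sampling \citep{BL09,CDeV}. Bre\v sar and Mijatovi\'c \citep{BM} take a related approach, transforming the target to a compact convex set.

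Much less is known for multimodal targets. Decomposition bounds for mixtures \citep{MR,Qin} require the components to overlap, and for light-tailed components they deteriorate exponentially with the separation. Stereographic images of Student mixtures are used as difficult test cases for multimodal samplers \citep{DNP}. Products are harder to analyze than mixtures. A product of $n$ Student kernels is a mixture of Student distributions over an $(n-1)$-dimensional simplex \citep{Dickey}, but in high dimension these components are typically almost mutually singular.

\textbf{Our objective is to prove that SCPS mixes rapidly on such targets, from every starting point.} We write $\bar P$ for the lazy SCPS kernel on $\R^d$, which holds with probability $1/2$, and study
\[
\nmix(\varepsilon,\bar\pi_0)=\min\{t\in\mathbb N_0:\|\bar\pi_0\bar P^t-\bar\pi\|_{\rm TV}\le\varepsilon\}.
\]
The initial law $\bar\pi_0$ is either a point mass or $M$-warm, meaning that $\bar\pi_0\le M\bar\pi$.

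\paragraph{Motivating examples from Bayesian statistics.}
The $\kappa$-concave posteriors in \citep{MFY} arise by integrating out one unknown scale. Integrating out several scales gives a product of heavy-tailed kernels. With Gaussian errors these are the poly-$t$ densities of Bayesian econometrics \citep{TZ,Dreze}, which are multimodal when the sources of information conflict. Logarithmic pools of Student posteriors, and geometric annealing paths between them, are also poly-$t$. Location mixtures of Student kernels occur as predictive distributions and kernel density estimates. We also treat the posterior of the multivariate Student model, a standard tool of robust inference.

\paragraph{Main contributions.}
Below, $\nu\ge1$ is the tail index of the target and $K$ is its condition number (Definition~\ref{def:class}). None of the bounds in the first two points depends on the number of factors, mixture components or modes.
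\begin{enumerate}
\item For every poly-$t$ target, and every location mixture of one, the Cheeger constant on the sphere is $\Omega(\sqrt d)$ and the relaxation time of SCPS is $\mathcal O(d)$ when $\nu$ and $K$ are bounded. For fixed $\nu$, the mixing time from any point is polynomial in $d$, $K$ and $\log(1/\varepsilon)$ (Theorem~\ref{thm:polyt}).
\item Polynomial mixing persists when the Euclidean norm in each kernel is replaced by an arbitrary norm, with no smoothness assumption (Theorem~\ref{thm:norm}).
\item The power of $K$ for poly-$t$ targets is optimal up to an additive constant, and sampling becomes $\mathsf{NP}$-hard when $\nu$ and $K$ may grow polynomially (Theorem~\ref{thm:lower}).
\item For the Student location--scatter posterior with $\nu\ge1$ degrees of freedom, the usual Gibbs sampler mixes in polynomial time for all data in general position, whatever the outliers or clusters. For every $\nu<1$ it can take exponential time (Theorem~\ref{thm:bayes}).
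\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Target & $h$ & Cheeger constant & Relaxation time\\\hline
Poly-$t$ & $(dK)^{-1}$ & $\sqrt d\,K^{-(\nu+5)/2}$ & $d\,K^{(\nu+11)/2}$\\\hline
Location mixture of poly-$t$ & $(dK)^{-1}$ & $\sqrt d\,K^{-(3\nu+5)/2}$ & $d\,K^{(3\nu+11)/2}$\\\hline
The same, with arbitrary norms & $(d^{3/2}K)^{-1}$ & $(dK)^{-(3\nu+2)}$ & $(dK)^{3\nu+5}$\\\hline
\end{tabular}
\caption{Step sizes, lower bounds on the Cheeger constant and upper bounds on the relaxation time, up to factors depending on $\nu$ and the observer latitude. Multiplying the last column by $d\log(2dK)+\log(1/\varepsilon)$ bounds the mixing time from any starting point.}
\end{table}

\paragraph{Proof techniques.}
In the homogeneous coordinates of the Sub-Cauchy projection, a kernel with any center becomes a power of a norm on $\R^{d+1}$. All factors are then symmetric about the same point. The only remaining factor is $\tau^{\nu-1}$, where $\tau$ is the vertical distance to the observer. For $\nu=1$ this factor is absent, and the logarithms of the latent scales have a log-concave joint law even when the target is multimodal. For $\nu>1$ we bound the failure of log-concavity along each line and apply localization. This controls variances under the target by variances under its $\kappa$-concave components, and the conductance argument of \citep{MFY} applies to each component.

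Several ingredients have earlier sources. The representation of poly-$t$ densities as mixtures is due to Dickey \citep{Dickey}. Log-concavity in the logarithmic scales of centered Gaussian mixtures appears in \citep{BS,ENT} and is closely related to the (B)-theorem \citep{CFM}. Its link with the logarithmic Brunn--Minkowski inequality comes from Saroglou \citep{Sar}. Isoperimetry for nearly log-concave functions goes back to Applegate and Kannan \citep{AK}, and our treatment of location mixtures is an overlap argument of the kind used by Madras and Randall \citep{MR}. Kent and Tyler \citep{KT} used the lift $y\mapsto(y,1)$ to study Student maximum likelihood estimates, and found the threshold $\nu=1$ for their uniqueness.

\paragraph{Outline.}
Section~\ref{sec:main} states the results. Section~\ref{sec:sampler} recalls the sampler, and Section~\ref{sec:class} describes the targets and gives examples. Section~\ref{sec:overview} presents the ingredients of the proofs, and Section~\ref{sec:discussion} lists open questions. The proofs are completed in Appendices~\ref{app:proofs} and~\ref{app:bayes}.

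\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\bar\pi$ for a target on $\R^d$, and $\pi$ for its image on the sphere. Measures and their densities share a symbol. Points of $\R^{d+1}$ are written $z=(y,\tau)$ with $\tau\in\R$, and $\one=(1,\dots,1)$. Throughout,
\[
a=d+\nu .
\]
Unless indicated otherwise, $c$ and $C$ are positive constants that depend only on the observer latitude $l_o$ and may change between occurrences.

\section{Main Results}\label{sec:main}

SCPS has a projection scale $R>0$, an observer latitude $l_o\in[1,2)$ and a step size $h>0$. We fix $R$ and $l_o$, and put $\tilde x=(x/R,1)$ for $x\in\R^d$.

\begin{definition}[Poly-norm targets]\label{def:class}
Let $N_1,\dots,N_n$ be norms on $\R^{d+1}$, and let $\alpha_1,\dots,\alpha_n>0$ satisfy $\sum_i\alpha_i=d+\nu$. The probability density
\begin{equation}\label{eq:product}
\bar p(x)\propto\prod_{i=1}^nN_i(\tilde x)^{-\alpha_i}
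\end{equation}
is called \emph{poly-norm} with \emph{tail index} $\nu$. It is \emph{poly-$t$} if $N_i(z)^2=z^\top M_iz$ for positive definite matrices $M_i$. A \emph{location mixture} of $\bar p$ is a density $\bar\pi(x)=\int\bar p(x-m)\,\omega(dm)$, where $\omega$ is a probability measure. It has \emph{condition number} at most $K$ if the norms $N_i^m(y,\tau)=N_i(y-\tau m/R,\tau)$ satisfy
\begin{equation}\label{eq:K}
|z|\le N_i^m(z)\le K|z|\qquad\text{for all $i$, all $z$ and all }m\in\operatorname{supp}\omega .
\end{equation}
The density $\bar p$ itself corresponds to $\omega=\delta_0$.
\end{definition}

Rescaling a norm does not change \eqref{eq:product}. For example, take $R=1$ and kernels $1+(x-m_i)^\top S_i^{-1}(x-m_i)$. If all translated centers have norm at most $D$ and all eigenvalues of the $S_i$ lie in $[\sigma^{-2},\sigma^2]$, then we may take $K=\sigma^2(1+D)^2$.

We write $\Phi(\pi)$ for the Cheeger constant of the transformed target. It is the largest $\Phi$ such that $\pi^+(A)\ge\Phi\,\pi(A)(1-\pi(A))$ for all measurable $A$, where $\pi^+$ is Minkowski content. We write $\trel(\pi)$ for the inverse spectral gap of SCPS, defined in \eqref{eq:dirichlet}.

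\subsection{SCPS for poly-$t$ targets and their mixtures}

\begin{theorem}[Mixing for poly-$t$ targets]\label{thm:polyt}
Let $\bar\pi$ be a poly-$t$ density with tail index $\nu\ge1$ and condition number at most $K$. Let $h=c_h/(aK)$, where $c_h>0$ is a sufficiently small constant depending only on $l_o$. Then
\[
\Phi(\pi)\ge\frac{c\sqrt a}{\nu K^{(\nu+5)/2}},\qquad
\trel(\pi)\le t_*:=C\,\nu\,a\,K^{(\nu+11)/2}.
\]
Moreover, for every $\varepsilon\in(0,1)$ and every $M$-warm $\bar\pi_0$,
\begin{equation}\label{eq:mix}
\nmix(\varepsilon,\bar\pi_0)\le Ct_*\log\frac{2M}{\varepsilon},\qquad
\sup_{x\in\R^d}\nmix(\varepsilon,\delta_x)\le Ct_*\Bigl(a\log(aK)+\log\frac1\varepsilon\Bigr).
\end{equation}
The same conclusions hold for every location mixture of a poly-$t$ density satisfying \eqref{eq:K}, after dividing the bound on $\Phi(\pi)$ and multiplying $t_*$ by $(2K)^\nu$.
\end{theorem}
\begin{proof}
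See Appendix~\ref{app:main}.
\end{proof}

For bounded $\nu$ and $K$, the Cheeger constant is at least of the order attained by the uniform measure on a hemisphere. Radial symmetry and curvature conditions are not needed. For a single Student distribution with fixed $\nu>1$, Corollary~4.1 of \citep{MFY} gives a warm-start bound with exponent larger than $3\nu/(\nu-1)$, and a bound $\mathcal O(d^2)$ is conjectured there for $\nu>2$. The case $n=1$ of Theorem~\ref{thm:polyt} gives $\mathcal O(d)$ for the lazy chain, with $R$ of order one instead of $\sqrt d$.

\subsection{SCPS for arbitrary norms}

\begin{theorem}[Mixing for poly-norm targets]\label{thm:norm}
Let $\bar\pi$ be a location mixture of a poly-norm density, with tail index $\nu\ge1$ and condition number at most $K$. Let $h=c_h/(a^{3/2}K)$, with $c_h$ as above. Then
\[
\Phi(\pi)\ge c\,(2aK)^{-(3\nu+2)},\qquad \trel(\pi)\le t_*:=C\,(2aK)^{3\nu+5},
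\]
and \eqref{eq:mix} holds with this $t_*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:norm} uses the logarithmic Brunn--Minkowski inequality, conjectured in \citep{BLYZ} and proved in the recent preprint \citep{logBM}, which is accompanied by a Lean formalization. Our other theorems do not use it.

The sampler only evaluates the unnormalized density, and does not need to know the factors or $\omega$. For $\nu=l_o=1$ and $\omega=\delta_0$, the measure $\pi$ is, up to a reflection and a random sign, the law of the direction of a uniform point in the star body $\{z:\prod_iN_i(z)^{\alpha_i}\le1\}$. These bodies need not be convex, and they can therefore be sampled with polynomially many evaluations of their gauge. The general algorithm for star-shaped bodies in \citep{CDaV} requires the convex kernel to carry a polynomial fraction of the volume. No such hypothesis is made here.

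\subsection{Dependence on the tail index}

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $d=R=l_o=1$. For all $\nu\ge1$ and $K\ge2$ there is a poly-$t$ target with tail index $\nu$ and condition number at most $K$ such that, for all $h\le1/K$,
\[
\Phi(\pi)\le C_\nu K^{-(\nu-1)/2},\qquad \trel(\pi)\ge c_\nu K^{(\nu-1)/2}.
\]
\item Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm can take a poly-$t$ density with rational parameters and sample the vector of signs of its coordinates within total variation distance $1/4$, in time polynomial in the input length, $\nu$ and $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Within the poly-$t$ family, the hard instances are therefore those with lighter tails.

\subsection{Application to a Bayesian model}

Let $y_1,\dots,y_n\in\R^d$, with $n\ge d+2$, be in general position, meaning that any $d+1$ of them are affinely independent. Model them as a sample from a Student distribution with $\nu$ degrees of freedom, location $\mu$ and scatter matrix $\Sigma$. With the independence Jeffreys prior, the posterior is
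\begin{equation}\label{eq:posterior}
\Pi(\mu,\Sigma)\propto(\det\Sigma)^{-(n+d+1)/2}\prod_{i=1}^n(\nu+q_i)^{-a/2},\qquad q_i=(y_i-\mu)^\top\Sigma^{-1}(y_i-\mu).
\end{equation}
The standard Gibbs sampler draws independent weights $w_i$ from Gamma distributions with shape $a/2$ and rates $(\nu+q_i)/2$. It then draws $(\mu,\Sigma)$ from its normal--inverse-Wishart conditional law.

Let $\chi\ge1$ be the largest absolute barycentric coordinate of a data point with respect to any $d+1$ data points. This quantity is affine invariant. For integer data with $B$-bit entries, Hadamard's inequality gives $\log\chi=\mathcal O(d(B+\log 2d))$.

\begin{theorem}[The Cauchy threshold for the Student model]\label{thm:bayes}
Let $L=\log(4n^2\chi^2)$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu\ge1$, the Gibbs sampler has relaxation time at most $CndL^2$, with $C$ universal. Started from $w=\one$, it is within $\varepsilon$ of $\Pi$ in total variation after $CndL^2\bigl(naL+\log(1/\varepsilon)\bigr)$ iterations.
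\item If $0<\nu<1$, then for all large even $n$ there are data with $d=1$ and $\chi\le C_\nu n$ for which the relaxation time is at least $e^{cn}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bayes}.
\end{proof}

Geometric ergodicity of this sampler was proved in \citep{RH,HJKQ} when $\nu$ exceeds roughly $n$, and under much milder conditions in \citep{Hamura}. Those results do not give polynomial bounds. Part (i) makes no assumption on how the data were generated.

\section{The Sub-Cauchy projection sampler}\label{sec:sampler}

\subsection{Projection map}

We use the conventions of \citep[Section~3]{MFY}. Let $\mathcal S^d$ be the unit sphere centered at $e_{d+1}$, with bright side $\So=\{u\in\mathcal S^d:u_{d+1}<l_o\}$. Define
\[
z(u)=(y(u),\tau(u))=(l_ou_{1:d},\,l_o-u_{d+1}).
\]
The Sub-Cauchy projection is ${\rm SCP}(u)=Ry(u)/\tau(u)$. Hence $x={\rm SCP}(u)$ satisfies $\tilde x=z(u)/\tau(u)$. The map $z$ is affine and $2$-Lipschitz, and $2-l_o\le|z(u)|\le3$ on $\So$.

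In these coordinates, the Jacobian given in \citep[Section~3.1.2]{MFY} is proportional to $\tau^{-(d+1)}j$, where $j=(l_o-1)\tau+l_o(2-l_o)$ lies between two positive constants. The density \eqref{eq:product} is therefore transformed into
\begin{equation}\label{eq:sphere}
\pi(u)\propto\tau(u)^{\nu-1}j(u)\,e^{-U(u)},\qquad U(u)=\sum_i\alpha_i\log N_i(z(u)).
\end{equation}

\subsection{Projection sampler}

From $u$, draw $W\sim\mathcal N(0,h^2I_d)$ in the tangent space and set
\[
V=e_{d+1}+\frac{u-e_{d+1}+W}{\sqrt{1+|W|^2}}.
\]
The law $Q(u,\cdot)$ of $V$ has density $(2\pi h^2)^{-d/2}(1+|W|^2)^{(d+1)/2}e^{-|W|^2/(2h^2)}$. This is at most $h^{-d}$ when $(d+1)h^2\le1$. A proposal outside $\So$ is returned to $\So$ by a stepping-out rule. The resulting kernel $Q_{\rm SCP}$ is symmetric and does not depend on the target \citep[Section~2.2]{GLRY}, and it dominates $Q$ on $\So$. We use no other property of this rule.

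Let $T$ be the Metropolis kernel with proposal $Q_{\rm SCP}$ and target $\pi$, and let $P=(I+T)/2$. The Dirichlet form and relaxation time of $T$ are
\begin{equation}\label{eq:dirichlet}
\mathcal E_\pi(f)=\frac12\iint(f(u)-f(v))^2\min\{\pi(u),\pi(v)\}\,Q_{\rm SCP}(u,dv)\,du,\qquad
\trel(\pi)=\sup_f\frac{\Var_\pi f}{\mathcal E_\pi(f)}.
\end{equation}
It suffices to take bounded nonconstant $f$. The projection preserves total variation, so we identify $P$ with $\bar P$, and functions on $\So$ with functions on $\R^d$.

\section{Poly-norm distributions}\label{sec:class}

\subsection{Basic properties}

For a single norm $N$, let $\bar\pi_N(x)\propto N(\tilde x)^{-a}$. This distribution is $\kappa$-concave with $\kappa=-1/\nu$.

\begin{lemma}[Lift to a half-space]\label{lem:lift}
Let $Z=(Y,\tau)$ have density proportional to $\tau^{\nu-1}\phi(N(z))$ on $\{\tau>0\}$. Then $X=RY/\tau$ has law $\bar\pi_N$, and $N(Z)$ is independent of $X$ with density proportional to $r^{a-1}\phi(r)$. Moreover, $\int N(\tilde x)^{-a}dx$ equals $\int_{\tau>0}\tau^{\nu-1}\phi(N(z))\,dz$ times a constant that does not depend on $N$.
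\end{lemma}
\begin{proof}
Substitute $z=\tau\tilde x$ and then $r=\tau N(\tilde x)$. The measure becomes $R^{-d}N(\tilde x)^{-a}r^{a-1}\phi(r)\,dr\,dx$.
\end{proof}

Let $H=\{s\in\R^n:\sum_is_i=0\}$. For $s\in\R^n$, write $w_i=e^{s_i}$ and $p_i=w_i/\sum_jw_j$. Multiply the identities $\Gamma(\gamma_i)q_i^{-\gamma_i}=\int_\R\exp(\gamma_is_i-w_iq_i)\,ds_i$ and integrate in the direction $\one$. This gives
\begin{equation}\label{eq:dickey}
\prod_iq_i^{-\gamma_i}\propto\int_H\Bigl(\sum_iw_iq_i\Bigr)^{-\sum_i\gamma_i}e^{\gamma\cdot s}\,ds.
\end{equation}
We apply \eqref{eq:dickey} with $q_i=N_i(\tilde x)^r$ and $\gamma_i=\alpha_i/r$, where $r=2$ for Theorem~\ref{thm:polyt} and $r=1$ for Theorem~\ref{thm:norm}. It follows that
\begin{equation}\label{eq:mixture}
\bar p=\int_H\bar\pi_s\,\varrho(s)\,ds,\qquad \bar\pi_s=\bar\pi_{N_s},\qquad N_s=\Bigl(\sum_ip_iN_i^r\Bigr)^{1/r},
\end{equation}
with the probability density
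\begin{equation}\label{eq:latent}
\varrho(s)\propto e^{\alpha\cdot s/r}\int\Bigl(\sum_iw_iN_i(\tilde x)^r\Bigr)^{-a/r}dx.
\end{equation}
If $|z|\le N_i(z)\le K|z|$ for all $i$, then $N_s$ is a norm satisfying the same bounds.

\subsection{Examples}

\paragraph{Exponentially many modes.}
Let $R=1$ and $\bar p(x)\propto(1+|x|^2)^{-a/2}$. By a volume argument, the ball of radius $10$ contains $2^d$ points at mutual distance at least $5$. Let $\omega$ be uniform on these points, so that $K\le121$. The sum of the kernels is at least $1$ at each point, and at most $2^{-a/2}+2^d17^{-a/2}<1$ on the unit sphere around it. The target has at least $2^d$ modes, and for fixed $\nu$ its relaxation time is $\mathcal O(d)$.

\paragraph{Smoothing an arbitrary distribution.}
The modes in the previous example carry little mass, but well-separated modes that carry almost all of it are covered too. Convolve any law on a ball of radius $D$ with the kernel $(1+|x|^2/\sigma^2)^{-a/2}$, and take $R=\sigma$. Then $K\le(1+D/\sigma)^2$, so the mixing time is polynomial even when the bandwidth $\sigma$ is polynomially small. In contrast, Gaussian smoothing of two atoms creates a bottleneck that is exponentially small in $(D/\sigma)^2$.

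\paragraph{Regression with several unknown scales.}
Split $d+k$ observations into groups of sizes $n_i$, with responses $y_i$ and designs $D_i$. Give group $i$ exponential-power errors of shape $q\ge1$, and give its inverse scale a Gamma prior with shape $a_i$ and rate $1$. With a flat prior, the coefficients have posterior
\[
\bar\pi(x)\propto\prod_i\bigl(1+\|y_i-D_ix\|_q^q\bigr)^{-(a_i+n_i/q)}.
\]
One group with $q=4$ gives the quartic example of \citep{MFY}. The posterior has the form \eqref{eq:product} with $\nu=k+q\sum_ia_i$, but the $N_i$ may be only seminorms, satisfying $|\tau|\le N_i(z)\le K_0|z|$ for some $K_0$.

Suppose that $\bar\pi(|\tilde x|>b)\le\varepsilon$, and replace $N_i$ by $N_i+\varepsilon|z|/(ab)$. This multiplies the unnormalized density by a factor that is at most $1$ everywhere and at least $e^{-\varepsilon}$ on $\{|\tilde x|\le b\}$. The new target is thus within $2\varepsilon$ of $\bar\pi$ in total variation. For $\nu\ge1$, Theorem~\ref{thm:norm} applies to it with $K=1+abK_0/\varepsilon$.

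\paragraph{Two extensions that fail.}
Tail index and conditioning alone do not imply rapid mixing. Split $x=(x',x'')$ into two halves, and consider the Cauchy densities with kernels $1+|x'|^2+4|x''|^2$ and $1+4|x'|^2+|x''|^2$. Under either one, Gaussian concentration gives $\Prob(1/2\le|x'|^2/|x''|^2\le2)\le Ce^{-cd}$, and the two laws lie on opposite sides of this region. Their arithmetic mean therefore has an exponential bottleneck. Their geometric mean has Cheeger constant $\Omega(\sqrt d)$ by Theorem~\ref{thm:polyt}.

The factors also cannot be arbitrary $\kappa$-concave densities. On $[1/4,3/4]^d$, both $x_1^{-a}$ and $(1-x_1)^{-a}$ are $(-1/\nu)$-concave, while their geometric mean has an exponential bottleneck at $x_1=1/2$.

\section{Overview of proof techniques}\label{sec:overview}

\subsection{Mixing-time upper bound via variance decomposition}

\begin{proposition}[Transfer from the components]\label{prop:transfer}
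Let $\pi=\E\pi_\xi$ be a mixture of densities on $\So$ over a random index $\xi$. Suppose that
\begin{equation}\label{eq:dec}
\Var_\pi f\le\Cdec\,\E\Var_{\pi_\xi}f\qquad\text{for all bounded measurable }f.
\end{equation}
Then $\Phi(\pi)\ge\inf_\xi\Phi(\pi_\xi)/\Cdec$ and $\trel(\pi)\le\Cdec\sup_\xi\trel(\pi_\xi)$.
\end{proposition}
\begin{proof}
Fatou's lemma gives $\pi^+(A)\ge\E\pi_\xi^+(A)$. Since $\pi_\xi(A)(1-\pi_\xi(A))$ is the variance of the indicator of $A$, the first claim follows. The minimum in \eqref{eq:dirichlet} is a concave function of the density. Hence $\mathcal E_\pi\ge\E\,\mathcal E_{\pi_\xi}$, which gives the second claim.
\end{proof}

\subsection{Main ingredients}

\subsubsection{Decomposition inequalities}

The following proposition is the main step. It holds even though the components $\bar\pi_s$ may have exponentially small overlap.

\begin{proposition}[Latent scales]\label{prop:scales}
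Let $\bar p$ have tail index $\nu\ge1$ and condition number at most $K$. The decomposition \eqref{eq:mixture} satisfies \eqref{eq:dec} with
\[
\Cdec=3\nu K^{(\nu+3)/2}\ \text{ in the poly-$t$ case},\qquad \Cdec=(2aK)^{\nu+1}\ \text{ for arbitrary norms}.
\]
\end{proposition}

\begin{proposition}[Latent location]\label{prop:location}
Under \eqref{eq:K}, the decomposition $\bar\pi=\int\bar p(\cdot-m)\,\omega(dm)$ satisfies \eqref{eq:dec} with
\[
\Cdec=C(2K)^\nu\ \text{ in the poly-$t$ case},\qquad \Cdec=12(4aK^2)^\nu\ \text{ for arbitrary norms}.
\]
\end{proposition}

These are proved in Appendices~\ref{app:scales} and~\ref{app:location}.

\subsubsection{Isoperimetry and coupling for the components}

\begin{lemma}[Isoperimetry for one norm]\label{lem:iso}
If $|z|\le N(z)\le K|z|$ and $\nu\ge1$, then $\Phi(\pi_N)\ge c/K$. If in addition $N^2$ is a quadratic form, then $\Phi(\pi_N)\ge c\sqrt a/K$.
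\end{lemma}

The coupling estimate in \citep{MFY} excludes a neighborhood of the boundary of $\So$. For our targets no exclusion is needed, because the only singular factor in \eqref{eq:sphere} increases when the chain moves away from the boundary.

\begin{lemma}[Acceptance at every point]\label{lem:step}
Let $\pi$ be as in \eqref{eq:sphere}, with $\nu\ge1$ and condition number at most $K$. Take $h$ as in Theorem~\ref{thm:norm}, or as in Theorem~\ref{thm:polyt} if the target is poly-$t$. There is $c_1\in(0,1)$, depending only on $l_o$, such that for every $u\in\So$ the set
\[
E_u=\{v\in\So:\tau(v)\ge c_1h,\ \pi(v)\ge c_1\pi(u)\}
\]
satisfies $Q(u,E_u)\ge1/8$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:components}.

\section{Discussion and Future Directions}\label{sec:discussion}

For the targets studied here, a fixed tail index limits every bottleneck to a power of the condition number and the dimension. For location mixtures, the reason is that all translates share the same far tail. For products, the reason is that the projection makes the law of the latent scales nearly log-concave.

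The results leave several questions open. We have not determined the additive constant in the power of $K$, or whether the power of $d$ in Theorem~\ref{thm:norm} must grow with $\nu$. The extra factor $a\log(aK)$ for a point start comes from an $L^2$ argument and may be reducible. Theorem~\ref{thm:bayes}(ii) concerns one sampler, and we do not know the complexity of sampling \eqref{eq:posterior} for $\nu<1$. Finally, regression posteriors with many more observations than parameters have a large tail index and fall outside the useful range of Theorems~\ref{thm:polyt} and~\ref{thm:norm}. Theorem~\ref{thm:lower}(ii) indicates that guarantees there will need assumptions on the data.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proofs of the main mixing-time results}\label{app:main}

We use two results from \citep{MFY}. First, their Proposition~5.6 shows that, if $(d+1)h^2\le1$, then $\|Q(u,\cdot)-Q(v,\cdot)\|_{\rm TV}\le1/16$ whenever $u$ and $v$ are within distance $\delta=ch$. Second, suppose that a $\pi$-reversible kernel satisfies $\|T(u,\cdot)-T(v,\cdot)\|_{\rm TV}\le1-\rho$ for all $u,v$ within distance $\delta$. Their Proposition~5.1, with an empty excluded set, and their Lemma~A.6 show that its conductance is at least $\frac\rho4\min\{1,\delta\Phi(\pi)/64\}$. Cheeger's inequality \citep{LaS} then gives
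\begin{equation}\label{eq:conductance}
\trel(\pi)\le C\rho^{-2}\max\{1,(\delta\Phi(\pi))^{-2}\}.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:polyt} and~\ref{thm:norm}]
\emph{The components.} Consider SCPS with target $\pi_N$, where $|z|\le N(z)\le K|z|$. Let $u,v$ be within distance $\delta$, labeled so that $\pi_N(u)\ge\pi_N(v)$. A proposal in $E_u$ is accepted with probability at least $c_1$ from both points. Thus $T(u,\cdot)$ and $T(v,\cdot)$ both dominate the restriction of $c_1\min\{Q(u,\cdot),Q(v,\cdot)\}$ to $E_u$. By Lemma~\ref{lem:step}, this measure has mass at least $\rho=c_1/16$. Lemma~\ref{lem:iso} and \eqref{eq:conductance} give
\[
\trel(\pi_N)\le CaK^4\ \text{ in the poly-$t$ case},\qquad \trel(\pi_N)\le Ca^3K^4\ \text{ for arbitrary norms}.
\]

\emph{The target.} Each translate $\bar p(\cdot-m)$ has the form \eqref{eq:product} with norms $N_i^m$. Apply Proposition~\ref{prop:transfer} with Proposition~\ref{prop:scales} to each translate. If $\omega$ is not a point mass, apply it again with Proposition~\ref{prop:location}. Multiplying the constants, and using $4aK^2\le(2aK)^2$, gives the stated bounds on $\Phi(\pi)$ and $\trel(\pi)$.

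The lazy kernel $P$ is positive semidefinite with spectral gap at least $1/(2t_*)$. An $M$-warm law is therefore within $\sqrt M e^{-t/(2t_*)}$ of $\pi$ after $t$ steps. This proves the first bound in \eqref{eq:mix}.

\emph{Arbitrary starting points.} Let $\pi^m$ be the image of $\bar p(\cdot-m)$ on $\So$. Concavity of the minimum and Lemma~\ref{lem:step} give
\[
\int_{\tau(v)\ge c_1h}\min\{\pi(u),\pi(v)\}\,Q(u,dv)\ge\int\frac{c_1}8\,\pi^m(u)\,\omega(dm)=\frac{c_1}8\,\pi(u).
\]
Thus $T(u,\cdot)$ dominates a measure of mass $c_1/8$ that is supported on $\{\tau\ge c_1h\}$ and has density at most $h^{-d}$.

The right side of \eqref{eq:sphere} is at most $C^a$ everywhere, and at least $c(c_1h)^{\nu-1}(3K)^{-a}$ on $\{\tau\ge c_1h\}$. The volume of $\mathcal S^d$ is bounded by a universal constant. Hence each $\pi^m$, and so also $\pi$, is at least $(aK)^{-Ca}$ on that set.

It follows that, for every $u$, the law $P(u,\cdot)$ dominates $c_1/16$ times an $M_0$-warm probability measure, with $\log M_0\le Ca\log(aK)$. Warmness is preserved by $P$ and by averaging. After $t$ steps, the law of the chain is therefore $M_0$-warm apart from a component of mass $(1-c_1/16)^t$. Consequently
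\[
\|\delta_uP^{2t}-\pi\|_{\rm TV}\le(1-c_1/16)^t+\sqrt{M_0}\,e^{-t/(2t_*)},
\]
which proves the second bound in \eqref{eq:mix}.
\end{proof}

\subsection{Proof of the decomposition inequality for the scales}\label{app:scales}

The next lemma asks for approximate convexity only along lines. This is what yields the sharp power of $K$.

\begin{lemma}[Brascamp--Lieb inequality with a defect]\label{lem:defect}
Let $\varrho\propto e^{-\Lambda-\varphi}$ be a probability density on a Euclidean space $H$. Assume that $\Lambda$ is $C^2$ with positive definite Hessian, and that $\varphi$ is continuous with
\begin{equation}\label{eq:defect}
\varphi((1-\lambda)s+\lambda s')\le(1-\lambda)\varphi(s)+\lambda\varphi(s')+\beta\qquad(s,s'\in H,\ 0\le\lambda\le1).
\end{equation}
Let $g$ be bounded and $C^1$, and let $\mathcal V\ge0$ be bounded and continuous. If $(\partial_vg)^2\le\mathcal V\,\partial_v^2\Lambda$ for all $v\in H$, then $\Var_\varrho g\le e^\beta\,\E_\varrho\mathcal V$.
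\end{lemma}

\begin{proof}
Consider first a segment with weight $k\varrho$, where $k$ is log-concave. Let $\varphi_*$ be the convex envelope of $\varphi$ on the segment. In one dimension this envelope is an infimum over averages of two points, so $\varphi-\beta\le\varphi_*\le\varphi$. The weight $\varrho_*=k\varrho\,e^{\varphi-\varphi_*}$ lies between $k\varrho$ and $e^\beta k\varrho$, and its potential is $\Lambda$ plus a convex function. The Brascamp--Lieb inequality \citep{BrL} gives
\begin{equation}\label{eq:needle}
\inf_b\int(g-b)^2k\varrho\le\inf_b\int(g-b)^2\varrho_*\le\int\frac{(g')^2}{\Lambda''}\,\varrho_*\le e^\beta\int\mathcal V\,k\varrho .
\end{equation}

We now use the localization lemma \citep{LS} in the following form \citep[Section~2]{KLS}. Let $F_1,F_2$ be bounded and continuous on an open ball, with $\int F_1>0$ and $\int F_2=0$. Then the same two relations hold on some segment in the ball, with a weight $k$ that is a power of a nonnegative affine function.

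Let $b$ be the $\varrho$-mean of $g$ on a ball, and put $F_1=((g-b)^2-e^\beta\mathcal V)\varrho$ and $F_2=(g-b)\varrho$. If $\int F_1>0$ on the ball, the resulting segment contradicts \eqref{eq:needle}. It cannot be a single point either, since $F_2=0$ implies $F_1\le0$. Hence $\int F_1\le0$, and it remains to let the ball increase to $H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scales}]
The case $n=1$ is trivial, so let $n\ge2$. Fix a bounded measurable $f$. Put $g(s)=\int f\,d\bar\pi_s$, and write $\Var_sf$ for the variance under $\bar\pi_s$. Both are smooth bounded functions on $\R^n$, invariant under translation by $\one$. Since
\[
\Var_{\bar p}f=\E_\varrho\Var_sf+\Var_\varrho g,
\]
it suffices to bound the last term. For $v\in\R^n$, write $\bar v=\sum_ip_iv_i$.

\medskip\noindent\textbf{Poly-$t$ case.}
Let $M_w=\sum_iw_iM_i$ and
\[
\psi(w)=\min_x\tilde x^\top M_w\tilde x=\frac1{(M_w^{-1})_{d+1,d+1}}.
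\]
Under the Gaussian law with precision $M_w$, the coordinate $\tau$ has variance $1/\psi(w)$. Lemma~\ref{lem:lift} with $\phi(r)=e^{-r^2/2}$ therefore turns \eqref{eq:latent} into $\varrho\propto e^{-\Lambda-\varphi}$, where
\[
\Lambda(s)=\tfrac12\log\det M_w,\qquad \varphi(s)=\tfrac{\nu-1}2\log\psi(w)-\tfrac12\,\alpha\cdot s .
\]

\emph{Step 1: convexity of $\Lambda$.}
The matrices $C_i=w_iM_w^{-1/2}M_iM_w^{-1/2}$ sum to the identity. Differentiating twice gives
\begin{equation}\label{eq:hessian}
\partial_v^2\Lambda=\frac12\Bigl[\sum_iv_i^2\tr C_i-\tr\Bigl(\bigl(\textstyle\sum_iv_iC_i\bigr)^2\Bigr)\Bigr]=\frac14\sum_{i,j}(v_i-v_j)^2\tr(C_iC_j)\ge0.
\end{equation}
From $I\preceq M_i\preceq K^2I$ we obtain $C_j\succeq K^{-2}p_jI$. Put $B=\sum_i(v_i-\bar v)C_i$. Then
\begin{equation}\label{eq:strong}
\partial_v^2\Lambda\ge\frac1{4K^2}\sum_{i,j}p_j(v_i-v_j)^2\tr C_i\ge\frac1{4K^2}\sum_i(v_i-\bar v)^2\tr C_i\ge\frac{\tr(B^2)}{4K^2}.
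\end{equation}
The last step is \eqref{eq:hessian} applied to $v-\bar v\one$. The second bound also shows that $\Lambda$ has positive definite Hessian on $H$.

\emph{Step 2: the derivative of $g$.}
Let $Z$ have density proportional to $\tau^{\nu-1}e^{-z^\top M_wz/2}$ on $\{\tau>0\}$, let $X$ be as in Lemma~\ref{lem:lift}, and put $\zeta=M_w^{1/2}Z$. Then
\[
\partial_vg=\partial_{v-\bar v\one}\,g=-\tfrac12\Cov\bigl(f(X),\zeta^\top B\zeta\bigr).
\]
After a rotation, $\zeta=(\zeta',\zeta'')$, where $\zeta'$ is standard Gaussian in $\R^d$ and $\zeta''$ is an independent $\chi_\nu$ variable. Let $B'$, $b$ and $b''$ be the corresponding blocks of $B$. The three terms of
\[
\zeta^\top B\zeta=\zeta'^\top B'\zeta'+2\zeta''\,b\cdot\zeta'+b''(\zeta'')^2
\]
are uncorrelated. Hence
\[
\Var(\zeta^\top B\zeta)=2\tr((B')^2)+4\nu|b|^2+2\nu(b'')^2\le2\nu\tr(B^2).
\]
The Cauchy--Schwarz inequality and \eqref{eq:strong} give $(\partial_vg)^2\le2\nu K^2(\Var_sf)\,\partial_v^2\Lambda$.

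\emph{Step 3: the defect of $\varphi$.}
Let $x$ and $x'$ attain $\psi(w)$ and $\psi(w')$, and put $\theta=|\tilde x|^2/|\tilde x'|^2$. The bounds on the $M_i$ imply
\[
\tilde x^\top M_{w'}\tilde x\le K^2\theta\,\psi(w'),\qquad (\tilde x')^\top M_w\tilde x'\le K^2\theta^{-1}\psi(w).
\]
Let $w''_i=w_i^{1-\lambda}(w_i')^\lambda$. Evaluate the quadratic form $M_{w''}$ at $\tilde x$ and at $\tilde x'$, and apply H\"older's inequality to the sum over $i$. This gives
\[
\frac{\psi(w'')}{\psi(w)^{1-\lambda}\psi(w')^\lambda}\le\min\bigl\{(K^2\theta)^\lambda,\ (K^2/\theta)^{1-\lambda}\bigr\}\le K^{4\lambda(1-\lambda)}\le K.
\]
In the middle step we bounded the minimum by the geometric mean with weights $1-\lambda$ and $\lambda$. Thus \eqref{eq:defect} holds with $e^\beta=K^{(\nu-1)/2}$.

Lemma~\ref{lem:defect} now gives $\Var_\varrho g\le2\nu K^{(\nu+3)/2}\,\E_\varrho\Var_sf$, which proves the first claim.

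\medskip\noindent\textbf{Arbitrary norms.}
Let $\mathcal Z(w)=\int_{\R^{d+1}}\exp(-\sum_iw_iN_i(z))\,dz$.

\emph{Step 1: $\mathcal Z$ is log-concave in $s$.}
The logarithmic Brunn--Minkowski inequality \citep[Theorem~1.1]{logBM} states that, for origin-symmetric convex bodies $A,A'$ with support functions $h_A,h_{A'}$ and for $\lambda\in[0,1]$,
\[
\vol\{z:z\cdot\xi\le h_A(\xi)^{1-\lambda}h_{A'}(\xi)^\lambda\text{ for all }\xi\}\ge\vol(A)^{1-\lambda}\vol(A')^\lambda .
\]
For $t\in\R^n$, let $A_t=\{z:N_i(z)\le e^{t_i}\text{ for all }i\}$. For each $i$, its support function is at most $e^{t_i}$ times that of the unit ball of $N_i$. With $A=A_t$ and $A'=A_{t'}$, the set on the left is therefore contained in $A_{(1-\lambda)t+\lambda t'}$. Hence $t\mapsto\vol(A_t)$ is log-concave. By Fubini's theorem,
\[
\mathcal Z(w)=\int_{\R^n}\vol(A_t)\prod_i\exp\bigl(s_i+t_i-e^{s_i+t_i}\bigr)\,dt .
\]
The integrand is log-concave in $(s,t)$, so Pr\'ekopa's theorem proves the claim.

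\emph{Step 2: the defect.}
Put $S=\sum_iw_i$, and let $\mathcal M(p)$ be the mean of $|\tau|^{\nu-1}$ under the even density $e^{-N_s}/\mathcal Z(p)$. We apply Lemma~\ref{lem:lift} with $\phi(r)=e^{-r}$ and use $\mathcal Z(w)=S^{-(d+1)}\mathcal Z(p)$. Then \eqref{eq:latent} becomes
\[
\varrho(s)\propto e^{\alpha\cdot s}S^{-a}\mathcal Z(p)\mathcal M(p)
=S^{-\nu}\cdot e^{\alpha\cdot s}\mathcal Z(w)^{d/(d+1)}\cdot\mathcal Z(p)^{1/(d+1)}\mathcal M(p).
\]
The first factor is $e^{-\Lambda}$ with $\Lambda=\nu\log S$, and $\partial_v^2\Lambda=\nu\sum_ip_i(v_i-\bar v)^2$. The second factor is log-concave by Step~1.

We bound the variation of the third factor. Since $|z|\le N_s(z)\le K|z|$, the quantity $\mathcal Z(p)^{1/(d+1)}$ varies by a factor of at most $K$. Under $e^{-N_s}/\mathcal Z(p)$, the variable $N_s\ge|\tau|$ has a Gamma law with shape $d+1$. Hence $\mathcal M(p)\le\Gamma(a)/\Gamma(d+1)\le a^{\nu-1}$. The marginal density of $\tau$ has a $K$-Lipschitz logarithm, so it is at most $K/2$. Hence $\Prob(|\tau|\ge1/(2K))\ge1/2$ and $\mathcal M(p)\ge\frac12(2K)^{1-\nu}$. Altogether, \eqref{eq:defect} holds with $e^\beta=2K(2aK)^{\nu-1}$.

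\emph{Step 3: the derivative of $g$.}
The numbers $\eta_i(x)=p_iN_i(\tilde x)/N_s(\tilde x)$ sum to one and satisfy $\eta_i\le Kp_i$. Differentiating $\bar\pi_s$ gives
\[
\partial_vg=-a\Cov_{\bar\pi_s}\Bigl(f,\sum_i(v_i-\bar v)\eta_i\Bigr).
\]
By the Cauchy--Schwarz and Jensen inequalities,
\[
(\partial_vg)^2\le a^2K(\Var_sf)\sum_ip_i(v_i-\bar v)^2\le a^2K(\Var_sf)\,\partial_v^2\Lambda .
\]
Lemma~\ref{lem:defect} gives $\Var_\varrho g\le\frac12(2aK)^{\nu+1}\E_\varrho\Var_sf$, which proves the second claim.
\end{proof}

\subsection{Proof of the decomposition inequality for the location}\label{app:location}

\begin{proof}[Proof of Proposition~\ref{prop:location}]
Suppose that $\int\min\{\bar p(x-m),\bar p(x-m')\}\,dx\ge\eta$ for all $m,m'\in\operatorname{supp}\omega$. Let $f_m$ and $\Var_mf$ be the mean and variance of $f$ under $\bar p(\cdot-m)$. Integrate the inequality $(f_m-f_{m'})^2\le2(f-f_m)^2+2(f-f_{m'})^2$ against the minimum of the two densities. This gives
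\[
\eta\,(f_m-f_{m'})^2\le2\Var_mf+2\Var_{m'}f .
\]
Averaging over $m$ and $m'$ proves \eqref{eq:dec} with $\Cdec=1+2/\eta$. It remains to find $\eta$. We will use the following consequence of \eqref{eq:K}:
\begin{equation}\label{eq:shift}
N_i\bigl((m-m')/R,0\bigr)\le N_i^m(e_{d+1})+N_i^{m'}(e_{d+1})\le2K .
\end{equation}

\emph{Poly-$t$ case.}
By \eqref{eq:mixture} and concavity of the minimum, it suffices to consider two translates of one component $\bar\pi_s$. Completing the square gives $N_s(\tilde x)^2=\psi+N_s((x-x_0)/R,0)^2$ for some $x_0$, where $\psi\ge1$ by \eqref{eq:K}. An affine change of variables makes the component proportional to $(1+|x|^2)^{-a/2}$. By \eqref{eq:shift}, the two centers are then at distance at most $2K$.

The overlap is thus at least $\Prob(|X_1|\ge K)$, where $X_1$ has density proportional to $(1+t^2)^{-(\nu+1)/2}$. Its normalizing constant is bounded uniformly in $\nu\ge1$. We may therefore take
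\[
\eta=c\int_K^\infty(2t^2)^{-(\nu+1)/2}dt\ge c\,(2K)^{-\nu}.
\]

\emph{Arbitrary norms.}
Let $\bar\pi_N$ be a component of $\bar p(\cdot-m)$, so that $|z|\le N(z)\le K|z|$. Apply Lemma~\ref{lem:lift} with $\phi$ the indicator of $[0,1]$. The section volume $A(t)=\vol\{y:N(y,t)\le1\}$ vanishes for $t>1$, and it is nonincreasing on $[0,\infty)$ by Brunn's theorem and symmetry. Since $\tau$ has density proportional to $t^{\nu-1}A(t)$, we obtain, for $t\in(0,1]$,
\[
\Prob(\tau\le t)\ge t^\nu,\qquad \Prob\bigl(N(Z)\le\tfrac12\mid\tau\bigr)=\frac{2^{-d}A(2\tau)}{A(\tau)}\le\frac12 .
\]
Take $t=1/(4aK^2)$. Because $|\tilde X|\ge N(Z)/(K\tau)$, the set $\{|\tilde x|\ge2aK\}$ has probability at least $\frac12(4aK^2)^{-\nu}$ under every component, and hence under $\bar p(\cdot-m)$.

On this set, \eqref{eq:shift} gives $N_i^{m'}(\tilde x)\le N_i^m(\tilde x)+2K\le(1+1/a)N_i^m(\tilde x)$. Thus $\bar p(x-m')\ge e^{-1}\bar p(x-m)$ there, and we may take $\eta=(2e)^{-1}(4aK^2)^{-\nu}$.
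\end{proof}

\subsection{Proofs for isoperimetry and coupling}\label{app:components}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $G(y,\tau)={\rm SCP}^{-1}(Ry/\tau)$ for $\tau>0$. Then $G(z)=o+\xi/\gamma(\xi)$, where $o=l_oe_{d+1}$, $\xi=(y/l_o,-\tau)$, and $\gamma$ is the gauge, with origin $o$, of the ball bounded by $\mathcal S^d$. We have $\gamma(\xi)\ge|\xi|/2\ge|z|/4$, and $\gamma$ is $(2-l_o)^{-1}$-Lipschitz. Hence $\|DG(z)\|_{\rm op}\le C/|z|$.

If $Z$ and $Z'$ are independent copies of a log-concave vector, then
\[
\E|F(Z)-F(Z')|\le Cb\,\E|\nabla F(Z)|
\]
for locally Lipschitz $F$, with $b=(\E|Z|^2)^{1/2}$ \citep{Bobkov}. If the law is $1$-strongly log-concave, one may take $b=1$ \citep{BakryL}.

Take $Z$ from Lemma~\ref{lem:lift} and $F=f\circ G$. Since $|Z|\ge N(Z)/K$, and $N(Z)$ is independent of $G(Z)\sim\pi_N$, we obtain
\[
\iint|f(u)-f(v)|\,\pi_N(du)\,\pi_N(dv)\le CbK\,\E[N(Z)^{-1}]\int|\nabla f|\,d\pi_N .
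\]
For a general norm, choose $\phi(r)=e^{-r}$. The law of $Z$ is log-concave because $\nu\ge1$. We have $b\le a+1$ and $\E[N(Z)^{-1}]=1/(a-1)$. If $N^2$ is a quadratic form, choose $\phi(r)=e^{-r^2/2}$. Then $b=1$, and $\E[N(Z)^{-1}]\le C/\sqrt a$ because $N(Z)$ is a $\chi_a$ variable with $a\ge2$. In both cases, take $f=(1-\operatorname{dist}(\cdot,A)/\epsilon)_+$ and let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The proposal satisfies $|V-u|\le|W|$ and $|V-u-W|\le|W|^2/2$. By Markov's inequality, the event $|W|^2\le50h^2d$ has probability at least $0.98$. We work on this event, where
\[
\tau(V)\ge\tau(u)-W_{d+1}-25h^2d .
\]

\emph{The factor $\tau^{\nu-1}$.}
Suppose that $\tau(u)\le1/2$. Then $u_{d+1}-1\in[-1/2,l_o-1]$. The variance $h^2(1-(u_{d+1}-1)^2)$ of $W_{d+1}$ is therefore at least $c_2^2h^2$, with $c_2>0$ depending only on $l_o$. With probability at least $0.158$ we have $W_{d+1}\le-c_2h$. Since $hd\le c_h$, this gives $\tau(V)\ge\tau(u)+c_2h/2$ for small $c_h$.

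Suppose instead that $\tau(u)>1/2$. With probability at least $1/2$ we have $W_{d+1}\le0$, and then $\tau(V)\ge(1-50h^2d)\tau(u)$. Note that $h^2d\nu\le c_h^2$. In both cases we conclude that $\tau(V)\ge ch$ and $\tau(V)^{\nu-1}\ge\frac12\tau(u)^{\nu-1}$.

\emph{The factor $e^{-U}$.}
Put $z=z(u)$ and $\Delta=z(V)-z$. For arbitrary norms, $N_i(z+\Delta)\le N_i(z)+2K|W|$ and $N_i(z)\ge2-l_o$. Hence $U(V)-U(u)\le CaKh\sqrt d\le1$ for small $c_h$.

In the poly-$t$ case, the inequality $\log(1+t)\le t$ gives
\[
U(V)-U(u)\le\sum_i\alpha_i\,\frac{z^\top M_i\Delta+\frac12\Delta^\top M_i\Delta}{z^\top M_iz}\le b\cdot W+CaK^2|W|^2.
\]
Here $b$ is a deterministic vector with $|b|\le CaK$, since $|M_iz|\le K(z^\top M_iz)^{1/2}$. With probability at least $0.99$ we have $b\cdot W\le3|b|h$. Then $U(V)-U(u)\le C(aKh+aK^2h^2d)\le1$ for small $c_h$.

All the required events occur together with probability at least $0.158-0.02-0.01>1/8$. Since $j$ is bounded above and below, \eqref{eq:sphere} completes the proof.
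\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $N_\pm(z)^2=|z|^2+(K^2-1)(y\mp\tau)^2/2$ and $\alpha_\pm=(\nu+1)/2$. Parameterize the bright side by $z=(\sin\theta,\cos\theta)$ with $|\theta|<\pi/2$. The unnormalized density is
\[
(\cos\theta)^{\nu-1}\prod_\pm\bigl(1+(K^2-1)\sin^2(\theta\mp\tfrac\pi4)\bigr)^{-(\nu+1)/4}.
\]
Its integral over $|\theta-\frac\pi4|\le\frac1{2K}$ is at least $c_\nu K^{-1-(\nu+1)/2}$. On the set $B$ of angles at distance at least $\frac\pi8$ from both $\pm\frac\pi4$, it is at most $C_\nu K^{-(\nu+1)}$. The normalized density on $B$ is therefore at most $C_\nu K^{-(\nu-1)/2}$.

The set $\{\theta>0\}$ has mass $1/2$ and its boundary point lies in $B$, which bounds $\Phi(\pi)$. To leave this set, the chain must either start in $B$ or propose a displacement of at least $\frac\pi8$. The latter has probability at most $2e^{-cK^2}$. Using the indicator of this set in \eqref{eq:dirichlet} bounds $\trel(\pi)$.

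\medskip
(ii) Let $b_1,\dots,b_k\in\{0,1\}^d$ each have four nonzero entries. Deciding whether some $\sigma\in\{\pm1\}^d$ satisfies $b_l\cdot\sigma=0$ for all $l$ is the $\mathsf{NP}$-complete problem positive 2-in-4-SAT. Consider the $n=2d+k$ quadratics
\[
(x_j\pm\tfrac53)^2+\tfrac{16}9\quad(j\le d),\qquad 1+(b_l\cdot x)^2\quad(l\le k),
\]
which we denote by $q_1,\dots,q_n$. The product of the two quadratics in $x_j$ is $(x_j^2-1)^2+\frac{1600}{81}$. Thus
\[
E(x)=\sum_i\log q_i(x)-d\log\tfrac{1600}{81}
\]
is nonnegative, vanishes exactly at the solutions, and satisfies $\int e^{-E}\le C^d$. There is a universal $c_0>0$ such that $E(x)\le c_0$ implies $|x_j-\operatorname{sign}x_j|<1/8$ and $|b_l\cdot x|<1/2$ for all $j,l$. In that case $\operatorname{sign}x$ is a solution.

Define $E_\delta\ge E$ by replacing each $q_i$ with $q_i+\delta|x|^2$. Take $\delta=c/(nd)$ for a small rational $c$. For an integer $t\ge1$, the density proportional to $e^{-tE_\delta}$ is poly-$t$ with $R=1$, $K\le C\delta^{-1/2}$ and $\nu=2tn-d$. If $\sigma$ is a solution, then $E_\delta\le c_0/2$ on a cube of side $c/n$ around $\sigma$. Hence
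\[
\Prob(E_\delta(X)>c_0)\le\frac{e^{-(t-1)c_0}C^d}{e^{-tc_0/2}(c/n)^d}\le\frac14\qquad\text{for }t=\lceil C'd\log n\rceil ,
\]
with $C'$ a large universal constant. The parameters $\nu$ and $K$ are polynomial in the size of the instance. The supposed sampler would return a solution with probability at least $1/2$ whenever one exists. Solutions can be verified, so $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\section{The Student Location--Scatter Model}\label{app:bayes}

Constants in this appendix are universal unless they carry a subscript $\nu$. We need a classical bound, stated for a general norm.

\begin{lemma}\label{lem:normed}
Let $X$ have a continuous log-concave density on a finite-dimensional normed space, with dual norm $\|\cdot\|_*$. For every bounded $C^1$ function $g$,
\[
\Var g(X)\le C\,(\E\|X\|)^2\,\E\|\nabla g(X)\|_*^2 .
\]
\end{lemma}
\begin{proof}
Let $S_1,S_2$ be closed sets at distance at least $\delta$, and let $S_3$ be the complement of their union. By Cheeger's argument, which uses only the coarea and Cauchy--Schwarz inequalities, it suffices to show that
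\[
\delta\,\Prob(S_1)\,\Prob(S_2)\le C\,\Prob(S_3)\,\E\|X\| .
\]
For the Euclidean norm this is proved in \citep{KLS,Bobkov}. The four-function form of the localization lemma \citep[Section~2]{KLS} reduces such an inequality between products of integrals to log-concave measures on segments. Along a segment, the norm is a multiple of the Euclidean norm. If $x_0$ is a point of least norm on the segment, then $\|x-x_0\|\le2\|x\|$ there. The one-dimensional Euclidean case, with origin $x_0$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}(i)]
\emph{Step 1: the law of the weights.}
Put $\tilde y_i=(y_i,1)$, $w_i=e^{s_i}$, $S=\sum_iw_i$, $p_i=w_i/S$ and $M_w=\sum_iw_i\tilde y_i\tilde y_i^\top$. The joint density of $(\mu,\Sigma,s)$ is proportional to
\[
(\det\Sigma)^{-(n+d+1)/2}\prod_iw_i^{a/2}e^{-w_i(\nu+q_i)/2}.
\]
Let $\bar y_w=\sum_ip_iy_i$. The matrix $\sum_iw_i(y_i-\bar y_w)(y_i-\bar y_w)^\top$ has determinant $\det M_w/S$. The Gaussian and inverse-Wishart integrals therefore give
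\[
\mathcal Z(w):=\int(\det\Sigma)^{-(n+d+1)/2}e^{-\sum_iw_iq_i/2}\,d\mu\,d\Sigma\ \propto\ S^{(n-1-d)/2}(\det M_w)^{-(n-1)/2}.
\]
Hence $s$ has density $\varrho(s)\propto e^{-F(s)}S^{n\nu/2}e^{-\nu S/2}$, where
\[
F(s)=-\frac a2\sum_is_i+b\log S+\frac{n-1}2\log\det M_w,\qquad b=\frac{n(\nu-1)+d+1}2 .
\]
For $\nu\ge1$ we have $0<b\le n\nu/2$. The identity \eqref{eq:hessian} also holds for semidefinite summands, so $F$ is convex. Moreover,
\begin{equation}\label{eq:balance}
b+\tfrac12(n-1)(d+1)=\tfrac12na ,
\end{equation}
so $F$ is invariant under translation by $\one$.

Let $\sigma$ be the orthogonal projection of $s$ onto $H=\one^\perp$, and let $\ell=\log(S/n)$. The change of variables $s\mapsto(\sigma,\ell)$ has constant Jacobian. Thus $\sigma$ and $\ell$ are independent and log-concave. The variable $e^\ell$ has a Gamma law with shape and rate $n\nu/2$, so $\E|\ell|\le C$. We equip $H$ with the norm $\osc(s)=\max_is_i-\min_is_i$.

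Order the coordinates as $s_{(1)}\ge\dots\ge s_{(n)}$, and let $J$ index the $d+1$ largest. By general position, $\det M_w$ is at least a positive multiple of $\prod_{j\in J}w_j$. By \eqref{eq:balance}, up to an additive constant,
\[
F(s)\ge\frac{na}2\Bigl(\frac1{d+1}\sum_{j\in J}s_j-\frac1n\sum_is_i\Bigr).
\]
Since $n>d+1$, the right side is at least a positive multiple of $\osc(s)$. The posterior is therefore proper, and $\sigma$ has exponential tails.

\emph{Step 2: $\E\osc(\sigma)\le CL$.}
Let $P_i=w_i\tilde y_i^\top M_w^{-1}\tilde y_i$, so that
\[
\partial_iF=-\tfrac12a+bp_i+\tfrac12(n-1)P_i .
\]

Suppose first that $s_i\le s_{(d+1)}-L$. Expand $\tilde y_i$ in the basis $(\tilde y_j)_{j\in J}$, and use $M_w\succeq\sum_{j\in J}w_j\tilde y_j\tilde y_j^\top$. This gives $P_i\le\chi^2\sum_{j\in J}w_i/w_j\le1/(4n)$. We also have $p_i\le1/(4n)$. Hence
\begin{equation}\label{eq:low}
\partial_iF\le-\frac a2+\frac\nu8+\frac18\le-\frac14 .
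\end{equation}

Suppose next that $s_i\ge s_{(d+2)}+L$, so that $i\in J$. Let $\xi$ be the vector dual to $\tilde y_i$ in the same basis. By the Cauchy--Schwarz inequality,
\[
P_i\ge\frac{w_i}{\xi^\top M_w\xi}\ge\frac{w_i}{w_i+n\chi^2e^{s_{(d+2)}}}\ge1-\frac1{4n}.
\]
Let $I$ index the $|I|$ largest coordinates, and assume that each of them is at least $s_{(d+2)}+L$. Then $\sum_{i\in I}p_i\ge\frac{|I|}{d+1}\sum_{j\in J}p_j\ge\frac{|I|}{d+1}(1-\frac1{4n})$. Using \eqref{eq:balance}, $n\ge d+2$ and $a\ge d+1$, we obtain
\begin{equation}\label{eq:high}
\sum_{i\in I}\partial_iF\ge|I|\,\frac a2\Bigl(\frac{n-1/4}{d+1}-1\Bigr)\ge\frac{|I|}4 .
\end{equation}

Put $r_i=(s_i-s_{(d+2)}-L)_+$. Let $A_k=\E\sum_ir_i^k$ for integers $k\ge1$, and let $A_0=n$. The vector field $X=(r_i^k)_i$ is locally Lipschitz and invariant under translation by $\one$. Its divergence is $k\sum_{i:r_i>0}r_i^{k-1}$ almost everywhere. Integrating \eqref{eq:high} over the level sets $I=\{i:r_i^k>t\}$ gives $\nabla F\cdot X\ge\frac14\sum_ir_i^k$.

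Integration by parts on $H$ gives $\E[\nabla F\cdot X]=\E\operatorname{div}X$. Hence $A_k\le4kA_{k-1}$, and so $A_k\le n(4k)^k$. With $k=\lceil\log n\rceil$ we get $\E\max_ir_i\le C\log n$. The same bound holds for $r_i'=(s_{(d+1)}-L-s_i)_+$, using \eqref{eq:low} and the field $X=(-(r_i')^k)_i$. Since $\osc(s)\le2L+\max_ir_i+\max_ir_i'$, the claim follows.

\emph{Step 3: the spectral gap.}
The Dirichlet form of the Gibbs sampler at a function $f(\mu,\Sigma)$ is $\E\Var(f\mid w)$. Let $f$ be bounded, and put $g(s)=\E[f\mid w]$ and $T_i=w_iq_i/2$. Then
\[
\partial_vg=-\Cov\Bigl(f,\sum_iv_iT_i\Bigm|w\Bigr),\qquad
\Var\Bigl(\sum_iv_iT_i\Bigm|w\Bigr)=\partial_v^2\log\mathcal Z+\sum_iv_i^2\,\E[T_i\mid w].
\]
The function $\mathcal Z$ is homogeneous of degree $-nd/2$, so $\sum_i\E[T_i\mid w]=nd/2$. Convexity of $\log\det M_w$ gives $\partial_v^2\log\mathcal Z\le\frac n2\|v\|_\infty^2$. Hence
\[
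(\partial_vg)^2\le nd\,\|v\|_\infty^2\Var(f\mid w).
\]
Moving $\sigma$ in a direction $v$ at fixed $\ell$ moves $s$ in the direction $v-(p\cdot v)\one$, whose supremum norm is at most $\osc(v)$. Moving $\ell$ moves $s$ in the direction $\one$. Apply Lemma~\ref{lem:normed} to $\sigma$ and to $\ell$, and tensorize the variance. This gives $\Var g\le CndL^2\,\E\Var(f\mid w)$. The law of total variance then bounds the relaxation time by $CndL^2$.

\emph{Step 4: the initial law.}
The function $S^{n\nu/2}e^{-\nu S/2}$ is largest at $S=n$. Normalizing $\min_is_i=0$ shows that $F(s)\ge F(0)-\frac12na\osc(s)$. Hence $\varrho(s)\le\varrho(0)e^{na\osc(s)/2}$. By Steps~1 and~2, the cube $[-CL,CL]^n$ has probability at least $1/2$. It follows that $\varrho(0)\ge e^{-CnaL}$.

The conditional density of each $s_i$ given $(\mu,\Sigma)$ is at most $\sqrt a$. By Bayes' formula, the law of $(\mu,\Sigma)$ given $w=\one$ is $M$-warm with $M\le a^{n/2}/\varrho(0)\le e^{CnaL}$. The Gibbs kernel is reversible and positive semidefinite, so the mixing bound follows from Step~3.
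\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}(ii)]
Take $n/2$ equally spaced points spanning $[1,1+\delta]$, together with their negatives, where $\delta\le1$ will depend only on $\nu$. Then $\chi\le Cn/\delta$. Write $\Sigma=\varsigma^2$. With respect to $d\mu\,d\varsigma/\varsigma$, the posterior has unnormalized density
\[
\prod_i\varsigma^{-1}\Bigl(1+\frac{(y_i-\mu)^2}{\nu\varsigma^2}\Bigr)^{-(\nu+1)/2},
\]
which is integrable because the data are distinct.

For $|\mu|<1/2$, each factor is at most $C_\nu\min\{\varsigma^\nu,\varsigma^{-1}\}$, so this region has integral at most $C_\nu^n$. On $[1,1+\delta]\times[\delta,2\delta]$, half of the factors are at least $c_\nu\delta^{-1}$ and the others are at least $c_\nu\delta^\nu$. This rectangle has integral at least $c_\nu^n\delta^{1-(1-\nu)n/2}$. Since $\nu<1$, a small $\delta$ gives $\Pi(|\mu|<1/2)\le e^{-n}$ for all large $n$.

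Given $w$, the difference $\mu-\bar y_w$ has the law of $v_w^{1/2}G/\chi_{n-1}$. Here $G$ is standard Gaussian, $\chi_{n-1}$ is an independent chi variable, and $v_w=\sum_ip_i(y_i-\bar y_w)^2\le4$. Hence $\Prob(|\mu-\bar y_w|\ge1/2)\le Ce^{-cn}$.

By symmetry, $f=\operatorname{sign}\mu$ has variance one. If $\mu\bar y_w\le0$ and $|\mu|\ge1/2$, then $|\mu-\bar y_w|\ge1/2$. Therefore
\[
\E\Var(f\mid w)\le\E(f-\operatorname{sign}\bar y_w)^2\le4\,\Prob(\mu\bar y_w\le0)\le4e^{-n}+Ce^{-cn},
\]
and the relaxation time is exponential in $n$.
\end{proof}

\end{document}
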